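\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}

\title{Ramsey--Cass--Koopmans and a Flat Objective:\\
A Concave Central Bank Can Stabilize Every Controllable Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ramsey--Cass--Koopmans system with an optimizing Central Bank, no concave quadratic objective stabilizes the equilibrium once households are sufficiently risk-averse. We ask whether concavity is to blame, and show that it is not. Whenever the linearized economy is controllable, some smooth, strictly concave, time-independent objective makes the equilibrium locally asymptotically stable. Beyond the known bound on risk aversion, the objective we construct is flat at its target and works through a policy-induced cycle. Objectives with negative definite Hessian can still drive a fixed neighbourhood of the equilibrium into an arbitrarily small one.
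\end{abstract}

\section{Introduction}

Since the work of David Cass~\cite{Cass} and Tjalling Koopmans~\cite{Koopmans} in 1965, the equilibrium of the optimal growth model has been known to be a saddle. A household that follows its Euler equation from a slightly wrong level of consumption never arrives there. In 2026, Sergey Patsuk and Tyrus Berry~\cite{PB} showed that a Central Bank following the first-order conditions of its own objective can turn the saddle into a sink. Their answer depends on one number $D$, computed from preferences and technology. An unrestricted linear feedback rule can stabilize exactly when $D\ne0$, which is the condition for controllability. Under discounting, a Central Bank whose objective has negative definite Hessian can do so exactly when $D>0$. They read the difference as the price of obtaining policy from a concave objective.

That price would be high. With Cobb--Douglas technology and constant relative risk aversion $\theta$, the condition $D>0$ says that $\theta$ lies below a bound $\Theta$. For a capital share of one third, and rates of depreciation, time preference and population growth of $5$, $3$ and $1$ percent, $\Theta$ is about $2.45$. Above this level the economy can be stabilized, yet apparently not by any Central Bank with concave preferences. However, the argument examines only the quadratic part of the objective. This leaves a question that seems not to have been raised: can an objective stabilize an economy that no quadratic objective can?

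We show that it can, in every economy with $D<0$ (Theorem~\ref{thm:main}). The condition $D>0$ is thereby replaced by $D\ne0$, and the bound $\theta<\Theta$ by the sharp condition $\theta\ne\Theta$. The objectives we construct have negative definite Hessian everywhere except at the equilibrium, where a degeneracy is unavoidable. The effect survives the removal of that degeneracy: within the class considered in~\cite{PB}, the instability can be confined to an arbitrarily small ball that absorbs a neighbourhood of fixed size.

\section{Economic Background and Intuition}

Kurz (1968)~\cite{Kurz} traced the instability of competitive growth paths to the optimization that generates them. Benhabib and Nishimura (1979)~\cite{BN} later found optimal cycles in models with several capital goods. With two optimizers the saddle structure can be lost: Feichtinger, Dawid, Novak and Wirl (1997)~\cite{FDNW} exhibited indeterminacy of open-loop Nash equilibria, and Okano (2026)~\cite{Okano} gave an identity counting the stable roots of linear-quadratic policy games. Like~\cite{PB}, this last work decides stability from the roots of a linear system. The mechanism studied here cannot be seen in that way.

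\subsection{On the Shape of the Objective}

The quadratic loss function has been questioned before. Chadha and Schellekens (1999)~\cite{CS} examined alternatives and gave it a qualified defence, while Orphanides and Wieland (1999)~\cite{OW} studied preferences that are flat in a zone around the target. The closest analogue of our result comes from model predictive control. M\"uller and Worthmann (2017)~\cite{MW} showed that quadratic costs can fail to stabilize, and Coron, Gr\"une and Worthmann (2020)~\cite{CGW} obtained stability from costs adapted to the homogeneity of the system. There the difficulty lies in a linearization that cannot be stabilized. Ours is controllable, and the difficulty is that \emph{all} nearby solutions of the first-order conditions must converge.

Two older ideas enter the construction. Aronsson (1965)~\cite{Aronsson} studied the limit of variational problems whose integrand is raised to a high power, in which the integrand tends to be conserved along extremals. Brockett and Liberzon (2000)~\cite{BL} obtained asymptotic stability from a coarse feedback rule by shrinking the scale on which it operates. In our system the first idea supplies the rule, and the Central Bank's own costate equation does the shrinking.

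\section{The Modified Ramsey--Cass--Koopmans System}

\subsection{The Dynamical System}

We use the model of~\cite{PB}. Utility $u$, production $f$ and the transmission channel $g$ are smooth, with $u'>0>u''$, $f''<0$, $g(0)=0$ and $\gamma:=g'(0)\ne0$. Both agents discount at the rate $a:=\rho-n$. With $\sigma(c):=-u'(c)/u''(c)$, capital and consumption obey
\begin{equation}\label{eq:house}
\dot k=f(k)+k\,g(m)-(n+\delta)k-c,\qquad
\dot c=\sigma(c)\bigl(f'(k)+g(m)-\delta-\rho\bigr).
\end{equation}
The Central Bank sets $m$, has objective $W(k,c,m)$, and treats consumption as given. Its Hamiltonian $H_F=W+\lambda_F\dot k$ yields $\lambda_F=-W_m/(kg')$ and $\dot\lambda_F=a\lambda_F-\partial_kH_F$, that is,
\begin{equation}\label{eq:bank}
\frac{d}{dt}W_m=\Bigl(\rho+\delta-f'-g+\frac{\dot k}{k}+\frac{g''}{g'}\,\dot m\Bigr)W_m+kg'\,W_k .
\end{equation}
This determines $\dot m$ wherever $Q:=W_{mm}-g''W_m/g'$ is nonzero, and gives the system of~\cite[Corollary~4.5]{PB}. The initial value of $x=(k,c,m)$ is inherited. The equilibrium is $x^*=(k^*,c^*,0)$, where $f'(k^*)=\delta+\rho$ and $c^*=f(k^*)-(n+\delta)k^*$; we assume $k^*,c^*>0$.

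\begin{Def}
An objective $W\in C^3(\R^3)$ is \emph{weakly admissible} if $\nabla W(x^*)=0$, its Hessian is negative definite at every $x\ne x^*$, and $Q<0$ on a punctured neighbourhood of $x^*$. It is \emph{admissible} if the Hessian is negative definite at $x^*$ as well.
\end{Def}

A weakly admissible objective is strictly concave. The constant path $x^*$ satisfies \eqref{eq:house}--\eqref{eq:bank}, and these equations define a $C^1$ vector field on a punctured neighbourhood of $x^*$. We call $x^*$ \emph{locally asymptotically stable} (LAS) if trajectories of this field that start close enough to $x^*$ exist for all $t\ge0$, stay in any prescribed neighbourhood, and converge to $x^*$. It is \emph{exponentially stable} if moreover $|x(t)-x^*|\le Ce^{-\varepsilon t}|x(0)-x^*|$ for some constants $C,\varepsilon>0$.

\subsection{Notation}

As in~\cite{PB}, let $\kappa:=k^*$, $\eta:=-f''(k^*)$, $\sigma:=\sigma(c^*)$ and $D:=\sigma-\kappa a-\kappa^2\eta$. We also put
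\[
\beta:=\kappa\eta,\qquad b:=a+\beta,\qquad d:=-D/\kappa=b-\sigma/\kappa,
\]
and use the affine coordinates
\[
\ell:=\frac{c-c^*}{\sigma},\qquad y:=\frac{k-k^*}{\kappa}-\ell,\qquad v:=\gamma m-\eta(k-k^*).
\]
Write $z=(y,\ell)$ and $w=(y,\ell,v)$. Then \eqref{eq:house} becomes
\begin{equation}\label{eq:lin}
\dot y=h(z)+O(|w|^2),\qquad \dot\ell=v+O(|w|^2),\qquad h(z):=by+d\ell .
\end{equation}
If $D<0$, then $b$, $d$ and $\beta$ are all positive. We assume $D<0$ from here through Section~\ref{sec:lyap}.

A \emph{rule} is a function $v=U(z)$. To a rule we attach
\[
X_U:=(h,U),\qquad U^+(z):=-U(-z),\qquad \cS U:=z\cdot\nabla U-U .
\]
Thus $X_U$ is the planar vector field that the rule produces, and $U^+$ is the mirror image of the rule. The inequality $\cS U>0$ says that $U(sz)/s$ increases with $s>0$. We draw $y$ horizontally and $\ell$ vertically.

We use standard Poincar\'e--Bendixson theory freely. In particular, a closed orbit surrounds a zero of the field and meets a transversal segment at most once. Recurrent points of a planar flow are stationary or periodic. Hence, by the recurrence and ergodic theorems, a continuous function that is positive at each zero and has positive integral over each closed orbit has positive mean under every compactly supported invariant probability measure.

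\subsection{Economic Intuition}

The following heuristic guides the proof. Suppose $W=-N(w)^p$, where $N$ measures distance from the target and $p$ is large. A small change in $N$ is then a large proportional change in $W_m$, so \eqref{eq:bank} keeps $N$ nearly constant. The Central Bank behaves as if it followed the rule $v=V(z)$ that describes one sheet of an indifference surface. Along that sheet, \eqref{eq:bank} reads
\[
\frac{d}{dt}\log|W_m|\approx-(V_y+\beta).
\]
The economy therefore drifts to better indifference surfaces when $V_y+\beta$ is positive on average.

A rule with a linearly stable steady state has the wrong sign there. The trace and determinant conditions are $V_\ell<-b$ and $dV_y<bV_\ell$, and for $\rho\ge n$ they force $V_y<-b^2/d<-\beta$. A rule with a stable \emph{cycle} can have the right sign. We construct such a rule, close it up into an indifference surface, and then justify the approximation.

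\section{Policy-Induced Cycles}

Put $q_0:=-d/b$, $z_0:=(q_0,1)$ and $\cR:=\{sz_0:s>1\}$, so that $h=0$ on the line through $0$ and $z_0$. For a planar set $T$, let $[T]:=\{sz:z\in T,\ |s|\le1\}$ be its double cone.

\subsection{A First Cycle}

Fix a smooth convex function $\varphi$ with $\varphi(s)=0$ for $s\le1$ and $\varphi'(s)=1$ for $s\ge2$. Let $\varphi_\varepsilon(s):=\varepsilon\varphi(s/\varepsilon)$, so that $\max(s,0)-2\varepsilon\le\varphi_\varepsilon(s)\le\max(s,0)$.

\begin{lem}\label{lem:cycle}
There is a smooth convex rule $U_0$, with $\partial_yU_0<0$ and $\cS U_0>0$ everywhere, such that:
\begin{enumerate}
\item[(a)] the only zero of $X_{U_0}$ is an unstable focus at $z_0$, where $\partial_yU_0=-\beta/2$, and $U_0>0$ on $\cR$;
\item[(b)] $X_{U_0}$ has a closed orbit $\Gamma\subset\{y<0<\ell\}$ with no closed orbit inside it;
\item[(c)] $U_0<U_0^+$ on $[\Gamma]$.
\end{enumerate}
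\end{lem}

\begin{proof}
Let $\omega:=\sqrt{b^2+d\beta/2}$, $Y:=y-q_0$, and
\[
U_0:=b(\ell-1)-\frac{\beta}{2}Y+\frac{2(b+\omega)}{d}\,\varphi_\varepsilon(-h).
\]
This is convex, with $\partial_yU_0\le-\beta/2$ and $U_0(0)=-b+\beta q_0/2<0$. Convexity gives $\cS U_0\ge-U_0(0)>0$. We have $U_0(sz_0)=(s-1)|U_0(0)|$, and the eigenvalues at $z_0$ are $b\pm i\sqrt{d\beta/2}$. This proves (a).

The flow satisfies
\begin{equation}\label{eq:osc}
\dot Y=h,\qquad \dot h=2bh-\omega^2Y+2(b+\omega)\varphi_\varepsilon(-h).
\end{equation}
Hence $\frac{d}{dt}(h+\omega Y)\ge-\omega(h+\omega Y)-4(b+\omega)\varepsilon$, and along each forward orbit $h+\omega Y\ge-C$ for some $C$. Each entry into $\{h>0\}$ therefore occurs with $-C/\omega\le Y<0$, and is followed by a half-turn of the linear focus. These excursions are uniformly bounded. While $h\le0$, the variable $Y$ decreases, and $h+\omega Y\ge-C$ bounds both $Y$ and $h$ from below. So forward orbits are bounded.

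An orbit issuing from the focus thus converges to a closed orbit $\Gamma$. There is no closed orbit inside $\Gamma$, since this orbit would have to cross it. In the variables $(Y,h)/\varepsilon$ the system \eqref{eq:osc} does not involve $\varepsilon$, so $\Gamma$ lies within $O(\varepsilon)$ of $z_0$. On $[\Gamma]$ we then have $h=O(\varepsilon)$ and $U_0-U_0^+=2U_0(0)+O(\varepsilon)$. A small $\varepsilon$ gives (b) and (c).
\end{proof}

\begin{lem}\label{lem:shape}
Each of the functions $\ell$ and $q:=y/\ell$ has exactly two critical points on $\Gamma$, both nondegenerate. Let $P_-$ and $P_+$ minimize and maximize $q$ on $\Gamma$, so that $q(P_-)<q_0<q(P_+)<0$. Of the two arcs joining them, the one farther from the origin, which we call the \emph{far arc}, rises from $P_-$ along the left side of $\Gamma$ as a graph $y=y_-(\ell)$, and then falls to $P_+$ along the right side as a graph $y=y_+(\ell)$. In the interior of these graphs,
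\begin{equation}\label{eq:visible}
\pm\bigl(y_\pm-\ell\,y_\pm'\bigr)>0 .
\end{equation}
\end{lem}

\begin{proof}
The velocity $\dot\ell=U_0$ has negative derivative along horizontal lines. Since $\cS U_0>0$, the velocity $\dot q=bq+d+|q|U_0/\ell$ has positive outward derivative along rays in $\{y<0<\ell\}$. So for $\xi=\ell$ or $\xi=q$, the pair $(\xi,\dot\xi)$ is a local coordinate system, and $\dot\xi=0$ implies $\ddot\xi\ne0$ on $\Gamma$. Each level line of $\xi$ consists of at most two transversals and one further point. Regular values are therefore taken at most twice on $\Gamma$, which leaves room for only one maximum and one minimum.

Of the two points of $\Gamma$ on a ray, the farther has $\dot q>0$, so the far arc runs from $P_-$ to $P_+$. At $P_\pm$ we have $\dot\ell/\ell=b(q-q_0)/q$, which is positive at $P_-$ and negative at $P_+$. The far arc thus contains the maximum of $\ell$ and not the minimum. The rising side is on the left because $\partial_yU_0<0$. Finally, \eqref{eq:visible} restates $\dot q>0$.
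\end{proof}

\subsection{Correcting the Average}

The tangents at $P_-$ and $P_+$ meet at the origin, so the far arc turns through more than a half-turn. This excess lets us raise the average of $U_y$ around the cycle while making the cycle more strongly attracting.

\begin{prop}\label{prop:rule}
There are a smooth rule $U$ and a closed disc $T$, whose smooth boundary has the shape described in Lemma~\ref{lem:shape}, such that:
\begin{enumerate}
\item[(a)] $U_{yy}>0$ everywhere, and the Hessian of $U$ is positive definite where $\ell=0$;
\item[(b)] $\cS U>0$ and $U<U^+$ on $[T]$;
\item[(c)] $X_U$ points strictly into $T$ along $\partial T$, and vanishes at the interior point $z_0$;
\item[(d)] $U_y+\beta$ has positive mean under every $X_U$-invariant probability measure on $T$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Two weights.} The slopes $y_\pm'$ tend to $q(P_\pm)$ at $P_\pm$. Choose short arcs $\Gamma_\pm$ near $P_\pm$, in the interior of the far arc and disjoint from $\cR$, on which $y_-'<q_0$ and $y_+'>q_0$ respectively. Let $L_\pm$ be their ranges of $\ell$. Take smooth nonzero functions $\psi_\pm(\ell)\ge0$ supported in the interiors of $L_\pm$, and put
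\[
I_\pm:=\int_{\Gamma_\pm}\psi_\pm\,dt,\qquad J_\pm:=\int_{\Gamma_\pm}\psi_\pm\,y_\pm'\,dt .
\]
Normalize so that $I_+=I_-$; then $J_-<q_0I_-=q_0I_+<J_+$. Enlarge $\psi_+$ slightly, so that $I_+>I_-$ and still $J_-<J_+$. After multiplying both weights by one large constant,
\begin{equation}\label{eq:two}
\oint_\Gamma(\partial_yU_0+\beta)\,dt+I_+-I_->0,\qquad
\oint_\Gamma(b+\partial_\ell U_0)\,dt+J_--J_+<0 .
\end{equation}
The weights are now fixed.

\emph{The disc and the rule.} Let $\hat U:=U_0+\sum_\pm\psi_\pm(\ell)\max\{\pm(y-y_\pm(\ell)),0\}$. Just outside $\Gamma$, the field $X_{\hat U}$ agrees with a smooth field defined near $\Gamma$, obtained by adding $\pm\psi_\pm(y-y_\pm)$ to $U_0$ near $\Gamma_\pm$ only. This smooth field has $\Gamma$ as a closed orbit, and the integral of its divergence over $\Gamma$ is the second expression in \eqref{eq:two}. So $\Gamma$ is a hyperbolic attracting cycle for it. Multiplying the signed distance to $\Gamma$ by a suitable positive function gives a function $\zeta$, positive outside $\Gamma$, with $\dot\zeta=-\varepsilon_0\zeta+O(\zeta^2)$ and $\varepsilon_0>0$. Its small positive level curves are $C^2$-close to $\Gamma$ and are crossed strictly inward by $X_{\hat U}$. Let $T$ be the disc bounded by one of them.

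Inside $\Gamma$, the nonconstant orbits of $X_{U_0}$ spiral outward. Let $\tilde\Gamma$ be one turn of such an orbit, from $S_0\in\cR$ to its next crossing $S_1\in\cR$. Let $\tilde T$ be the closed region bounded by $\tilde\Gamma$ and the segment $S_0S_1$. Near $\Gamma_\pm$ the curve $\tilde\Gamma$ is a graph $\tilde y_\pm$ over $L_\pm$, and $\tilde y_\pm\to y_\pm$ in $C^1$ as $S_0$ approaches $\Gamma$. Define
\[
U_1:=U_0+\sum_\pm\psi_\pm(\ell)\,\varphi_{\varepsilon_1}\bigl(\pm(y-\tilde y_\pm(\ell))\bigr).
\]
We choose, in this order, $\partial T$ close to $\Gamma$, then $\tilde\Gamma$ close to $\Gamma$, then $\varepsilon_1$ small. The last two choices make $U_1$ uniformly close to $\hat U$, so $X_{U_1}$ points strictly into $T$. On $\tilde T$ we have $U_1=U_0$.

\emph{The inequalities in (b).} At the levels $L_-$ the left boundary of $[T]$ lies on the far arc of $\partial T$, and at the levels $L_+$ the right boundary does. So within $[T]$ the two added terms are supported close to $\Gamma_\pm$, and are uniformly small. This gives $U_1<U_1^+$ on $[T]$. Applying $\cS$ to an added term gives
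\[
\pm\psi_\pm\,\varphi_{\varepsilon_1}'\cdot(y-\ell\,\tilde y_\pm')+(\ell\psi_\pm'-\psi_\pm)\,\varphi_{\varepsilon_1}.
\]
On $[T]$ the first summand is nonnegative by \eqref{eq:visible}, and the second is uniformly small. Hence $\cS U_1>0$ there.

\emph{Closed orbits.} The only zero of $X_{U_1}$ in $T$ is $z_0$, where $\partial_yU_1+\beta=\beta/2$. The region $\tilde T$ is backward invariant and contains no closed orbit, so every closed orbit in $T$ lies in the thin collar $T\setminus\tilde T$.

Moreover, closed orbits keep a distance from $\tilde\Gamma$ that is bounded below independently of $\varepsilon_1$. Indeed, the fields $X_{U_1}$ have a Lipschitz constant on $T$ independent of $\varepsilon_1$, and $\tilde\Gamma$ is a trajectory of each of them. An orbit passing very close to $\tilde\Gamma$ therefore crosses $\cR$ close to $S_0$, between $z_0$ and $S_1$, and so meets $\tilde T$.

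Consequently, for small $\varepsilon_1$, along every closed orbit in $T$ the difference $\partial_yU_1-\partial_yU_0$ equals $\pm\psi_\pm$ near $\Gamma_\pm$ and vanishes elsewhere. Such an orbit crosses the transversal $\cR$ exactly once. Since $U_1-U_0$ is uniformly small on $T$, Gronwall's inequality shows that its period and its parametrization are close to those of $\Gamma$. The integral of $\partial_yU_1+\beta$ over it is thus close to the first expression in \eqref{eq:two}, and is positive. So $U_1$ satisfies (b)--(d).

\emph{Strict convexity.} The rule $U_1$ is convex in $y$, and equals the convex function $U_0$ near $\ell=0$. Hence $U:=U_1+\varepsilon_2|z-z_0|^2$ satisfies (a). For small $\varepsilon_2>0$ it retains (b) and (c). It also retains (d), since otherwise a weak limit of offending measures as $\varepsilon_2\to0$ would violate (d) for $U_1$.
\end{proof}

\subsection{A Common Domain for the Rule and Its Mirror Image}

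\begin{prop}\label{prop:disc}
There are a closed disc $\Delta=-\Delta\supset T$ with smooth boundary, and a smooth odd rule $\bar v$, such that:
\begin{enumerate}
\item[(a)] the outward normal at each $z\in\partial\Delta$ has positive inner product with $z$, and $\Delta\cap\cR\subset T$;
\item[(b)] $\partial\Delta$ has positive curvature where its tangent is horizontal and where $\ell=0$;
\item[(c)] $\cS U>0$ and $U<\bar v<U^+$ on $\Delta$;
\item[(d)] $X_{\bar v}$ points strictly into $\Delta$ along $\partial\Delta$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $[T]=\{-\cY_0(-\ell)\le y\le\cY_0(\ell),\ |\ell|\le\bar\ell\}$, and let $q_-<q_+<0$ be the extreme values of $q$ on $T$. Over a compact interval $L_0$ around $0$, the graph of $\cY_0$ consists of two segments, of slope $q_-$ for $\ell\le0$ and $q_+$ for $\ell\ge0$. The rest of the graph lies on the far arc of $\partial T$ or on its mirror image, and there $\cY_0-\ell\cY_0'>0$ by \eqref{eq:visible}. We claim that
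\begin{equation}\label{eq:inward}
h-\cY_0'\,U<0\quad\text{on the graph over }L_0,\text{ for either slope at }\ell=0 .
\end{equation}
On the ray $y=q_\pm\ell$, $\ell>0$, we have $h-q_\pm v=\ell\,(bq_\pm+d+|q_\pm|v/\ell)$. Take first $q_+$ and $v=U$. The expression is negative where the ray touches $T$, because $X_U$ points into $T$. It stays negative toward the origin, because $U/\ell$ decreases in that direction. For $q_-$, the expression is positive at the point of contact when $v=U$, hence also when $v=U^+$. It stays positive toward the origin, because $U^+/\ell$ increases in that direction. Reflection through the origin gives \eqref{eq:inward} for $\ell<0$. At the origin the left side of \eqref{eq:inward} is $|q_\pm|U(0)<0$.

We now open the neck of $[T]$. Add to $\cY_0$ a small multiple $\iota>0$ of a nonnegative cutoff that equals $1$ near $L_0$ and is supported in a small neighbourhood of $L_0$. The resulting function $\cY$ has $\cY-\ell\cY'>0$ throughout. Smooth it at the two ends of $L_0$, where it is already $C^1$. On an interval around $0$ much shorter than $\iota$, replace its corner by a smooth piece with slopes in $[q_-,q_+]$ and $\cY''(0)<0$. These changes preserve $\cY\ge\cY_0$ and $\cY-\ell\cY'>0$. By \eqref{eq:inward}, they give $h-\cY'U<0$ on the whole modified part of the graph.

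Let $\Delta:=\{-\cY(-\ell)\le y\le\cY(\ell),\ |\ell|\le\bar\ell\}$. The boundary is unchanged near the top of $T$ and near $\cR\cap\partial T$, so (a) and (b) hold. Since $\Delta$ is close to $[T]$, we have $\cS U>0$ and $U<U^+$ on $\Delta$.

At each point of $\partial\Delta$, either $X_U$ or $X_{U^+}$ points strictly inward: the first on the far arc and on the modified graph, the second on their mirror images. The conditions on $\bar v$ in (c) and (d) can therefore be met locally. They are convex in $\bar v$ and invariant under $\bar v\mapsto\bar v^+$. A partition of unity, followed by averaging $\bar v$ with $\bar v^+$, completes the proof.
\end{proof}

\section{The Central Bank's Objective}

\subsection{The Indifference Surface}

The indifference surface is obtained by rounding the edges of the solid $\{z\in\Delta,\ U\le v\le U^+\}$. We use the following fact, found in Debreu~\cite{Debreu}. A quadratic form that is positive definite on the kernel of a linear form becomes positive definite when a large multiple of the square of that form is added. For a continuous family over a compact set, one multiple suffices.

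Fix a smooth even function $r$ with $\Delta=\{r\le0\}$, negative in the interior, and with $\nabla r\ne0$ on $\partial\Delta$. Replace $r$ by $e^{Cr}-1$ with $C$ large. By Proposition~\ref{prop:disc}(b), we may then assume that $r_{yy}>0$ on $\partial\Delta$, and that the Hessian of $r$ is positive definite on $\partial\Delta\cap\{\ell=0\}$.

\begin{prop}\label{prop:gauge}
There is an even function $N$ on $\R^3$, positively homogeneous of degree one, and smooth and positive away from $0$, whose level surface $\Sigma:=\{N=1\}$ has the following properties.
\begin{enumerate}
\item[(a)] The Hessian of $N$ is positive on nonzero tangent vectors to $\Sigma$ with zero $\ell$-component. Where $\ell=0$, it is positive on all nonzero tangent vectors.
\item[(b)] $\Sigma$ is the union of the graphs over $\Delta$ of a continuous rule $V$ and of $V^+$. In the interior of $\Delta$, $V$ is smooth, $V<V^+$, and $N_v\ne0$ on both graphs. Over $\partial\Delta$ the graphs meet in the \emph{equator} $v=\bar v(z)$, on which $N_v=0$ and $N_yh+N_\ell v<0$.
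\item[(c)] $V_y+\beta$ has positive mean under every $X_V$-invariant probability measure with compact support in the interior of $\Delta$.
\end{enumerate}
\end{prop}

\begin{proof}
For small $\tau>0$ put
\[
F_0:=r+\tau(v-\bar v)^2,\qquad F_1:=e^{U-v}-1,\qquad F_2:=e^{v-U^+}-1 .
\]
Let $M$ be the regularized maximum~\cite[Lemma~I.5.18]{Demailly}: the convolution of $\max(t_0,t_1,t_2)$, in each variable, with one smooth even probability density supported in $[-\tau,\tau]$. It is smooth, symmetric and convex, with $\max\le M\le\max+\tau$. Its partial derivatives are nonnegative and sum to $1$, and $\partial_iM=0$ when $t_i<\max-2\tau$. It equals $t_i$ when $t_i$ exceeds both other arguments by at least $2\tau$.

Let $F:=M(F_0,F_1,F_2)$. This function is even and convex in $v$, and $\{F\le0\}$ lies in the solid above. We have
\[
\nabla F=\sum\partial_iM\,\nabla F_i,\qquad \nabla^2F\ge\sum\partial_iM\,\nabla^2F_i ,
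\]
and on $\{F=0\}$ only indices with $-3\tau\le F_i\le0$ contribute.

If the index $0$ contributes, then $r=O(\tau)$, so $w\cdot\nabla F_0=z\cdot\nabla r+O(\tau)>0$. The Hessian of $F_0$ has diagonal blocks $\nabla^2r+O(\tau)$ and $2\tau$, and off-diagonal block $O(\tau)$. For small $\tau$ it is therefore positive definite in $(y,v)$, and in all three variables where $\ell=0$. If the index $1$ contributes, then $w\cdot\nabla F_1=\cS U+O(\tau)>0$, and the Hessian of $F_1$ has the same two properties by Proposition~\ref{prop:rule}(a). The index $2$ is symmetric.

Hence $w\cdot\nabla F>0$ on $\{F=0\}$. Since $F(0)<0$, each ray from the origin crosses $\{F=0\}$ exactly once, and transversally. This defines $N$, with $\Sigma=\{F=0\}$. On $\Sigma$ we have $\nabla N=\nabla F/(w\cdot\nabla F)$, and on tangent vectors $\nabla^2N=\nabla^2F/(w\cdot\nabla F)$. This proves (a).

On the graph of $\bar v$ over $\Delta$, the functions $F_1$ and $F_2$ lie below a negative constant independent of $\tau$. So $F=F_0$ near the part of this graph over $\partial\Delta$, and $F<0$ on the rest of it. Convexity in $v$ gives two simple roots $V<\bar v<V^+$ over each interior point. Over $\partial\Delta$ the only root is $\bar v$, since $F\ge F_0$, and there $\nabla F=(\nabla r,0)$. Now (b) follows from Proposition~\ref{prop:disc}(d).

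For (c), note that $U\le V\le\bar v$, with $V=U$ except where $r=O(\tau)$. Fix a defining function of $T$, and a collar of $\partial T$ in $T$ on which $X_U$ strictly decreases it. As $\tau\to0$, the points of $T$ where $V\ne U$ accumulate only on $\partial T\cap\partial\Delta$. There the two curves are tangent, so both $X_U$ and $X_{\bar v}$ point strictly into $T$. Thus, for small $\tau$, the field $X_V$ also strictly decreases the defining function on the collar, and $V=U$ near the rest of $T$. In particular, a closed orbit of $X_V$ that meets $T$ lies in $T$, avoids the collar, and is a closed orbit of $X_U$.

The line $\{h=0,\ v=0\}$ meets $\Sigma$ in just two points, $\pm(z_0,0)$, one on each graph. So $z_0$ is the only zero of $X_V$. Every closed orbit surrounds $z_0$, and hence meets $\Delta\cap\cR\subset T$. Part (c) now follows from Proposition~\ref{prop:rule}(d).
\end{proof}

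\subsection{Concavity}

For a large integer $p$, let $\Phi$ be one of the two profiles
\begin{equation}\label{eq:profiles}
\Phi(s)=s^{p},\qquad\text{or}\qquad \Phi(s)=\int_0^s t^{\,p-1}e^{-1/t}\,dt .
\end{equation}
The elasticity $\nu(s):=s\Phi''(s)/\Phi'(s)$ is $p-1$ in the first case and $p-1+1/s$ in the second. The function $N$ need not be convex. We repair this with a term in consumption alone, which does not affect \eqref{eq:bank}.

\begin{lem}\label{lem:concave}
There are $s_0,M_0>0$ such that, for all large $p$, the objective
\begin{equation}\label{eq:W}
W:=-\Phi(N(w))-M_0s_0^2\,\Phi(|\ell|/s_0)
\end{equation}
has negative definite Hessian at every $w\ne0$, and $\nabla W(x^*)=0$. It is $C^{p-1}$ for the first profile and $C^\infty$ for the second.
\end{lem}

\begin{proof}
We have $\nabla^2\Phi(N)=\frac{\Phi'(N)}{N}\,\mathsf H_{\nu(N)}$, where
\[
\mathsf H_\nu:=\nu\,\nabla N\,\nabla N^{\mathsf T}+N\nabla^2N
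\]
is homogeneous of degree zero for fixed $\nu$, and increases with $\nu$. By Proposition~\ref{prop:gauge}(a) and compactness, there are $\nu_1\ge1$ and $s_0>0$ such that $\mathsf H_{\nu_1}$ is positive definite in $(y,v)$ everywhere, and in all three variables where $|\ell|\le s_0N$. There is then $M_0$ such that $\mathsf H_{\nu_1}+M_0\nabla\ell\,\nabla\ell^{\mathsf T}$ is positive definite everywhere.

Let $p-1\ge\nu_1$. Where $|\ell|\le s_0N$, the first term of \eqref{eq:W} already has negative definite Hessian, and the second is concave. Elsewhere $\Phi''(|\ell|/s_0)\ge\Phi'(N)/N$, because $\Phi''(s)\ge\Phi'(s)/s$ and the latter is nondecreasing. So the second term supplies the required multiple of $\nabla\ell\,\nabla\ell^{\mathsf T}$. Regularity at the origin holds because the $j$th derivatives of $N$ are $O(N^{1-j})$. Since $w$ is affine in $(k,c,m)$, the conclusions hold in the original variables.
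\end{proof}

\section{Stability}

\subsection{A Lyapunov Function}\label{sec:lyap}

Define the following even functions, each homogeneous of degree zero:
\[
A:=NN_{vv},\quad S:=\frac{N_yh+N_\ell v}{N},\quad
R:=N_y-\beta N_v-N_{vy}h-N_{v\ell}v,\quad \Omega:=AS+N_vR .
\]
On the equator $A>0$ and $S<0$, by Proposition~\ref{prop:gauge}(a) and (b), so $\Omega<0$ there. Regard $G:=\Omega/N_v^2$, restricted to the graph of $V$, as a function on the interior of $\Delta$.

\begin{lem}\label{lem:corrector}
There is a smooth function $\Psi$, compactly supported in the interior of $\Delta$, such that $G+X_V\Psi<0$ throughout the interior.
\end{lem}

\begin{proof}
Differentiating $N(z,V(z))=1$ gives $N_y/N_v=-V_y$ and $X_VV=-S/N_v$. Hence, along the graph, $X_VN_v=N_y-\beta N_v-R-AS/N_v$, that is,
\[
G=-(V_y+\beta)-X_V\log|N_v| .
\]
By Proposition~\ref{prop:gauge}(c), $G$ has negative mean under every compactly supported invariant probability measure.

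Choose $\iota>0$ so that $G<0$ and $X_Vr<0$ on $\{-3\iota\le r<0\}$. The compact set $\{r\le-\iota\}$ is forward invariant under the flow $\phi_t$ of $X_V$. There is $t_0$ such that $\int_0^{t_0}G\circ\phi_t\,dt<0$ on this set. Otherwise, a weak limit of averages over longer and longer trajectories would be an invariant measure giving $G$ a nonnegative mean. On this set put
\[
\Psi_0:=\int_0^{t_0}(1-t/t_0)\,G\circ\phi_t\,dt-C,
\]
with $C$ so large that $\Psi_0\le0$. Integration by parts gives $G+X_V\Psi_0=t_0^{-1}\int_0^{t_0}G\circ\phi_t\,dt<0$.

Let $\chi$ be a smooth nonincreasing function of $r$, equal to $1$ for $r\le-3\iota$ and to $0$ for $r\ge-2\iota$. Then $X_V\chi\ge0$, and $\Psi:=\chi\Psi_0$ satisfies
\[
G+X_V\Psi=(1-\chi)G+\chi\,(G+X_V\Psi_0)+\Psi_0\,X_V\chi<0. \qedhere
\]
\end{proof}

Transfer $\Psi$ to the graph of $V$, and extend it to be even and homogeneous of degree zero. It vanishes near the equator, so the extension is smooth on $\R^3\setminus\{0\}$.

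\begin{prop}\label{prop:lyap}
There are $N_0,\varepsilon>0$ such that, for all large $p$, the objective \eqref{eq:W} is weakly admissible and
\[
\cL:=\log\Phi'(N)+\Psi
\]
satisfies $\dot\cL\le-\varepsilon$ along the nonlinear system \eqref{eq:house}--\eqref{eq:bank} wherever $0<N\le N_0$. On this set $Q<0$, and $\dot N/N$ is bounded.
\end{prop}

\begin{proof}
Put $\mu:=\dot N/N$. We have
\[
W_m=-\gamma\Phi'(N)N_v,\qquad W_k=-\kappa^{-1}\Phi'(N)(N_y-\beta N_v),\qquad \gamma\dot m=\dot v+O(N).
\]
Differentiate $N$, divide \eqref{eq:bank} by $-\gamma\Phi'(N)$, and use \eqref{eq:lin}. Since the second derivatives of $N$ are $O(1/N)$, we obtain
\[
\mu-N_v\frac{\dot v}{N}=S+O(N),\qquad
\nu N_v\,\mu+\bigl(A+O(N)\bigr)\frac{\dot v}{N}=R+O(N).
\]
Here $\nu=\nu(N)\ge p-1$, and the error terms are functions of the state that do not depend on $\Phi$. The determinant of this linear system is $A+\nu N_v^2+O(N)=-NQ/(\gamma^2\Phi')$. Now $A+\nu N_v^2$ is a diagonal entry of $\mathsf H_\nu$, and is bounded below by a positive constant for $\nu\ge\nu_1$. Hence $Q<0$ for small $N>0$, and
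\begin{equation}\label{eq:mu}
\mu=\frac{\Omega+O(N)}{A+\nu N_v^2+O(N)}
\end{equation}
is bounded. Also $\dot\cL=\nu\mu+\dot\Psi$.

Fix a conical neighbourhood of the equator on which $\Psi=0$ and $\Omega$ is below a negative constant. The denominator in \eqref{eq:mu} is positive and at most a constant times $\nu$. So on this neighbourhood $\dot\cL=\nu\mu$ is below a negative constant for small $N$, uniformly in $\nu\ge\nu_1$.

Outside this neighbourhood $|N_v|$ is bounded below. When $w/N$ lies on the graph of $V$, equations \eqref{eq:mu} and \eqref{eq:lin} give
\[
\nu\mu=G(z/N)+O(N+1/\nu),\qquad \frac{d}{dt}\frac zN=X_V(z/N)+O(N+1/\nu).
\]
Thus $\dot\cL=(G+X_V\Psi)(z/N)+O(N+1/\nu)$, with $z/N$ in a fixed compact subset of the interior of $\Delta$. By Lemma~\ref{lem:corrector}, this is below a negative constant for small $N$ and large $p$. On the graph of $V^+$ the same estimates hold with $-z/N$ in place of $z/N$.
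\end{proof}

\subsection{Existence of a Stabilizing Objective}

We now allow $D$ to have any sign.

\begin{thm}\label{thm:main}
Whatever the sign of $\rho-n$, and for every transmission channel:
\begin{enumerate}
\item[(a)] If $D\ne0$, there is a weakly admissible $C^\infty$ objective for which $x^*$ is LAS.
\item[(b)] For each finite $j\ge3$, there is a weakly admissible $C^j$ objective for which $x^*$ is exponentially stable if and only if $D\ne0$.
\end{enumerate}
\end{thm}

\begin{proof}
For $D>0$, an admissible quadratic objective with a Hurwitz Jacobian exists by~\cite[Theorem~5.5 and Remark~5.6]{PB}.

For $D<0$, take \eqref{eq:W}. Since $\Psi$ is bounded, Proposition~\ref{prop:lyap} gives
\[
\Phi'(N(t))\le Ce^{-\varepsilon t}\,\Phi'(N(0))
\]
for as long as $0<N\le N_0$. The function $\Phi'$ is increasing and vanishes at $0$, and $N$ cannot reach $0$ in finite time because $\dot N/N$ is bounded. So trajectories with small $N(0)$ exist for all $t\ge0$, remain small, and converge to $x^*$. The second profile in \eqref{eq:profiles} proves (a). The first, with $p>j$, gives $N(t)\le(Ce^{-\varepsilon t})^{1/(p-1)}N(0)$, which is exponential stability.

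If $D=0$, then $\dot y=by+O(|w|^2)$ with $b=\sigma/\kappa>0$. A bound $|w(t)|\le C|w(0)|$ would give $|y(0)|\le C'\int_0^\infty e^{-bt}|w(t)|^2\,dt=O(|w(0)|^2)$. This fails for small initial values $w(0)=(y(0),0,0)$.
\end{proof}

The degeneracy at $x^*$ is needed only for exact convergence.

\begin{thm}\label{thm:practical}
Let $D<0$. There is a neighbourhood $\mathcal U$ of $x^*$ with the following property. For every ball $\mathcal B$ centred at $x^*$, there is an admissible $C^\infty$ objective for which every trajectory starting in $\mathcal U$ stays in $\mathcal U$ and, after a finite time, stays in $\mathcal B$.
\end{thm}

\begin{proof}
Let $W$ be \eqref{eq:W} with the second profile, and put $W^\tau:=W-\tau|w|^2$. The expression $Q$ is linear in the objective, and is negative near $x^*$ for $-|w|^2$. After decreasing $N_0$, every $W^\tau$ with $\tau>0$ is therefore admissible and defines a smooth field on $\{N\le N_0\}$.

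Set $\cL(x^*):=-\infty$, and fix a sublevel set $\mathcal U=\{\cL\le l_0\}$ contained in $\{N<N_0\}$. Given $\mathcal B$, choose $l_1<l_0$ with $\{\cL\le l_1\}\subset\mathcal B$. On the compact shell $\{l_1\le\cL\le l_0\}$, the field of $W^\tau$ converges uniformly to that of $W$ as $\tau\to0$. So $\dot\cL\le-\varepsilon/2$ on the shell for small $\tau$, and the claim follows.
\end{proof}

\subsection{Risk Aversion}

\begin{cor}\label{cor:theta}
Let $\rho\ge n$, let $f(k)=k^\alpha$ with $0<\alpha<1$, and let $u'(c)=c^{-\theta}$. A weakly admissible objective for which $x^*$ is LAS exists if and only if
\[
\theta\ne\Theta:=\frac{(\delta+\rho)/\alpha-(n+\delta)}{(\rho-n)+(1-\alpha)(\delta+\rho)} .
\]
\end{cor}

\begin{proof}
By~\cite[Proposition~8.2]{PB}, $D$ has the sign of $\Theta-\theta$. So Theorem~\ref{thm:main} gives sufficiency.

Let $\theta=\Theta$. Put $\xi:=kc^{-\theta}$ and $\hat c(k):=ak+(1-\alpha)k^\alpha$, so that $\hat c(k^*)=c^*$. For any path of $m$, \eqref{eq:house} gives $\dot\xi/\xi=(\hat c(k)-c)/k$. The function $\log(k\,\hat c(k)^{-\theta})$ is concave in $\log k$, with derivative $D/\sigma=0$ at $k^*$. Hence $k\,\hat c(k)^{-\theta}\le\xi^*:=k^*(c^*)^{-\theta}$ for all $k$. If $\xi>\xi^*$, it follows that $c<\hat c(k)$ and $\dot\xi>0$. No trajectory with $\xi(0)>\xi^*$ can converge to $x^*$.
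\end{proof}

\section{Transversality}

Because $W$ is flat at $x^*$, the Central Bank's Hamiltonian need not be concave. We check that the convergent trajectories are nevertheless optimal for both agents.

\begin{prop}\label{prop:nash}
Let $\rho>n$ and $D<0$, and take \eqref{eq:W} with $\Phi(s)=s^p$. Let $\mathcal K\subset(0,\infty)\times\R$ be any compact convex neighbourhood of $(k^*,0)$. Every trajectory starting close enough to $x^*$ satisfies both transversality conditions. Along it, the household's path is optimal given $m(\cdot)$. The Central Bank's path is optimal given $c(\cdot)$, among feasible paths with the same $k(0)$ and with $(k,m)\in\mathcal K$.
\end{prop}

\begin{proof}
Both $e^{-at}u'(c)k$ and $e^{-at}\lambda_Fk$ tend to zero, since $a>0$ and the trajectory converges. The household's Hamiltonian is concave in $(k,c)$ and its shadow price is positive. The usual sufficiency argument gives optimality among paths with nonnegative capital.

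The objective $W$ is homogeneous of degree $p$ in $w$, so $-\nabla^2W\ge\varepsilon_1|w|^{p-2}I$ for some $\varepsilon_1>0$. The integral $\int_0^1(1-s)|w+s(\tilde w-w)|^{p-2}\,ds$ is continuous and homogeneous of degree $p-2$ in $(w,\tilde w)$, and is positive unless both vanish. Taylor's formula therefore gives, for some $\varepsilon_2>0$,
\[
W(\tilde w)-W(w)-\nabla W(w)\cdot(\tilde w-w)\le-\varepsilon_2|w|^{p-2}|\tilde w-w|^2 .
\]
Since $\lambda_F=O(|w|^{p-1})$, the corresponding remainder of $\lambda_F\,(f(k)+kg(m))$ on $\mathcal K$ is $O(|w|^{p-1}|\tilde w-w|^2)$. For small $w$ the first remainder dominates. Using $\partial_mH_F=0$, we get
\[
H_F(\tilde k,c,\tilde m,\lambda_F)-H_F(k,c,m,\lambda_F)\le(a\lambda_F-\dot\lambda_F)(\tilde k-k)
\qquad\text{for }(\tilde k,\tilde m)\in\mathcal K .
\]
Multiply by $e^{-at}$ and integrate. The gain from deviating is at most $-\lim_{t\to\infty}e^{-at}\lambda_F(\tilde k-k)=0$.
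\end{proof}

\begin{rem}
In this sense the trajectories are open-loop Nash equilibria. As in~\cite{PB}, there is a two-parameter family of them for each initial capital stock near $k^*$. What is stability for agents who inherit $c(0)$ and $m(0)$ is indeterminacy for agents who choose them.
\end{rem}

\section{Comparison with Quadratic Objectives}

For $\rho\ge n$, two obstructions were found in~\cite{PB}: the sign of $D$, and an objective that ignores consumption. The first can be evaded only by degeneracy in the instrument. The second cannot be evaded by degeneracy at all.

\begin{prop}\label{prop:limits}
Let $\rho\ge n$, let $W$ be weakly admissible, and suppose that $x^*$ is LAS.
\begin{enumerate}
\item[(a)] If $D<0$, then $W_{mm}(x^*)=0$.
\item[(b)] $W_{mc}$ does not vanish identically on any neighbourhood of $x^*$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) This is the argument of~\cite{PB} with weak inequalities. Suppose $W_{mm}(x^*)<0$, and rescale $m$ so that $\gamma=1$. Let $(r_1,r_2,r_3)$ be the third row of the Jacobian at $x^*$, and let $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ be its characteristic polynomial. The formulas in~\cite[Proposition~4.11 and the proof of Theorem~8.6]{PB} give
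\[
r_1+\eta r_3\ge-\frac{a^2}{4\kappa},\qquad
D\,(r_1+\eta r_3)=c_3+b(c_2+\sigma\eta)+b^2(a+c_1).
\]
The inequality uses only that the Hessian is negative semidefinite, and the identity is algebraic. Stability excludes eigenvalues with positive real part, so all $c_i\ge0$, and the right side of the identity exceeds $ab^2$. Since $0<-D<\kappa b$, we obtain $r_1+\eta r_3<-ab/\kappa\le-a^2/(4\kappa)$, a contradiction.

(b) Since $Q<0$ off $x^*$, the map $x\mapsto(k,\lambda_F,\log u'(c))$ is continuous and injective near $x^*$, and is a diffeomorphism away from $x^*$. In these coordinates the canonical equations for $(k,\lambda_F)$ contribute $a$ to the divergence. If $W_{mc}\equiv0$, then $m$ depends only on $(k,\lambda_F)$, so the third equation $\frac{d}{dt}\log u'(c)=\rho+\delta-f'(k)-g(m)$ contributes nothing. Volume is then multiplied by $e^{at}\ge1$. But local asymptotic stability shrinks a small punctured neighbourhood uniformly to a point.
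\end{proof}

\section{Conclusion}

Requiring policy to come from a strictly concave objective does not reduce the set of economies that can be exponentially stabilized. The condition is $D\ne0$, as it is for unrestricted feedback (Theorem~\ref{thm:main}). With Cobb--Douglas technology and constant relative risk aversion, only one value of risk aversion is excluded, and at that value no policy succeeds (Corollary~\ref{cor:theta}). When $D<0$ and $\rho\ge n$, exact convergence requires an objective with no curvature in the instrument at the target (Proposition~\ref{prop:limits}). Convergence to within any tolerance does not (Theorem~\ref{thm:practical}). A quadratic approximation of the objective can thus report instability for an economy that absorbs all shocks up to a fixed size almost perfectly.

The construction is an existence proof. We have not estimated the degree $p$, and the rate of convergence it guarantees is only of order $1/p$. It would be interesting to know the least degree that stabilizes a given economy, and whether a quartic polynomial ever suffices when $D<0$ and $\rho>n$.

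\begin{thebibliography}{99}

\bibitem{Aronsson}
G.~Aronsson, \emph{Minimization Problems for the Functional $\sup_x F(x,f(x),f'(x))$}, Arkiv f\"or Matematik \textbf{6} (1965), 33--53.

\bibitem{BN}
J.~Benhabib and K.~Nishimura, \emph{The Hopf Bifurcation and the Existence and Stability of Closed Orbits in Multisector Models of Optimal Economic Growth}, Journal of Economic Theory \textbf{21} (1979), 421--444.

\bibitem{BL}
R.~W. Brockett and D.~Liberzon, \emph{Quantized Feedback Stabilization of Linear Systems}, IEEE Transactions on Automatic Control \textbf{45} (2000), 1279--1289.

\bibitem{Cass}
D.~Cass, \emph{Optimum Growth in an Aggregative Model of Capital Accumulation}, Review of Economic Studies \textbf{32} (1965), 233--240.

\bibitem{CS}
J.~S. Chadha and P.~Schellekens, \emph{Monetary Policy Loss Functions: Two Cheers for the Quadratic}, Bank of England Working Paper, 1999.

\bibitem{CGW}
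J.-M. Coron, L.~Gr\"une and K.~Worthmann, \emph{Model Predictive Control, Cost Controllability, and Homogeneity}, SIAM Journal on Control and Optimization \textbf{58} (2020); arXiv:1906.05112.

\bibitem{Debreu}
G.~Debreu, \emph{Definite and Semidefinite Quadratic Forms}, Econometrica \textbf{20} (1952), 295--300.

\bibitem{Demailly}
J.-P. Demailly, \emph{Complex Analytic and Differential Geometry}, online book, Institut Fourier, Grenoble, 2012.

\bibitem{FDNW}
G.~Feichtinger, H.~Dawid, A.~Novak and F.~Wirl, \emph{Indeterminacy of Open-Loop Nash Equilibria: The Ruling Class versus the Tabloid Press}, in H.~G. Natke and Y.~Ben-Haim (eds.), \emph{Uncertainty: Models and Measures}, Akademie Verlag, Berlin, 1997.

\bibitem{Koopmans}
T.~C. Koopmans, \emph{On the Concept of Optimal Economic Growth}, Pontificiae Academiae Scientiarum Scripta Varia \textbf{28} (1965), 225--300.

\bibitem{Kurz}
M.~Kurz, \emph{The General Instability of a Class of Competitive Growth Processes}, Review of Economic Studies \textbf{35} (1968), 155--174.

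\bibitem{MW}
M.~A. M\"uller and K.~Worthmann, \emph{Quadratic Costs Do Not Always Work in MPC}, Automatica \textbf{82} (2017), 269--277.

\bibitem{Okano}
M.~Okano, \emph{When Do Open-Loop Nash Equilibria of Policy Games Exist? A Counting Identity}, arXiv:2612.43572.

\bibitem{OW}
A.~Orphanides and V.~Wieland, \emph{Inflation Zone Targeting}, European Central Bank Working Paper No.~8, 1999.

\bibitem{PB}
S.~Patsuk and T.~Berry, \emph{Ramsey--Cass--Koopmans and a Central Bank: An Exploration of Asymptotic Stability}, arXiv:2611.40387, 2026.

\end{thebibliography}
\end{document}
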